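# Testing for LLM response differences: optimal average power against a nearly uniform composite null of unknown width

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharyya, Priebe and Helm (2025) test whether a query changes a language model's probability of answering "Yes" by more than rewording would. In their model, the probabilities induced by rewordings are uniform on an unknown interval, and the user can afford $\nu$ binary responses. We determine how far their test can be improved in that model. The criterion is the Type-II error integrated over alternatives, in the worst case over the interval. Their statistic has error at least of order $\nu^{-1/3}$, even when tuned on a pilot sample. If the allocation is fixed in advance and the rewordings use $k$ distinct replication counts, the optimal error is of order $\nu^{-3k/(6k+2)}$ for each fixed $k$. The best of all fixed allocations has error of order $\sqrt{\log\nu/\nu}$. Two stages give $\nu^{-1/2}$, which no sequential procedure improves. If the null density is only known to lie within a factor $1\pm\eta$ of uniform, for a given $\eta\le1/2$, each fixed-allocation rate acquires an additional term of exact order $(\eta/\nu)^{1/3}$.

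## 1 Introduction

The right number of times to repeat a query depends on how much rewording matters. Suppose that rewordings of a yes/no question move the probability of "Yes" over $[0.4,0.6]$. A few dozen responses per rewording then begin to tell the rewordings apart. If they move it only over $[0.499,0.501]$, the same task takes hundreds of thousands. A user who does not know which case holds must spend one budget in a way that serves both.

This is the position of the user in Acharyya, Priebe and Helm (2025), henceforth APH. Their test samples $m$ rewordings, obtains $r$ responses to each rewording and to the test query, and rejects when the sample means satisfy

$$T_{m,r}=\min_{j\le m}|\hat p_j-\hat p'|>\epsilon .$$

They choose $(m,r,\epsilon)$ to maximize a lower bound on average power. They also mention query-dependent values of $r$ as a possible extension.

We find the order of the best achievable loss of average power. Under the uniformity assumption of APH, the results are as follows.

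| Test or class of designs | Integrated Type-II error |
|---|---|
| Guarantee of APH, for a fixed interval | $O(\nu^{-1/5})$ |
| $T_{m,r}$, with any tuning from a pilot sample | $\Omega(\nu^{-1/3})$ |
| Fixed designs with one count for all rewordings | $\Theta(\nu^{-3/8})$ |
| Fixed designs with $k$ counts, $k$ constant | $\Theta(\nu^{-3k/(6k+2)})$ |
| All fixed designs | $\Theta(\sqrt{\log\nu/\nu})$ |
| Two-stage or fully sequential designs | $\Theta(\nu^{-1/2})$ |

All rows after the first are worst cases over the interval. The last four optimize over all valid tests and give the test query its own replication count. The logarithm is unavoidable for fixed designs, although the null model has only two parameters.

### 1.1 Problem Statement

Responses are binary. The test query $q'$ has an unknown Bernoulli parameter $p'\in(0,1)$. The user can sample rewordings of a base query, which we call null queries. Their parameters are unobserved i.i.d. draws from a law $G$. Given the parameters, all responses are independent.

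**Assumption 1.** For a known $\eta\in[0,1/2]$ and unknown $0<a<b<1$, the law $G$ is supported on $[a,b]$, where its density $g$ satisfies

$$\frac{1-\eta}{w}\le g\le\frac{1+\eta}{w},\qquad w=b-a .$$

Let $\mathcal G_\eta$ denote this class. The model of APH is $\mathcal G_0$. We test $H_0:p'\in[a,b]$ against $H_A:p'\notin[a,b]$ using at most $\nu$ responses in total.

**Notation.** We write $x_+=\max\{x,0\}$, and logarithms are natural. The level $\alpha\in(0,1)$ is fixed. Positive constants $c,C$ depend at most on $\alpha$ and may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. The budget $\nu$ exceeds an absolute constant.

## 2 Preliminaries

### 2.1 Validity, average power and designs

Let $\beta_G(p')$ be the rejection probability of a test. As in APH, this probability includes the sampling of the null queries.

**Definition 1.** A test is *valid on $\mathcal G_\eta$* if $\beta_G(p')\le\alpha$ for every $G\in\mathcal G_\eta$ and every $p'\in[a,b]$.

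**Definition 2.** The *integrated Type-II error* of a test is

$$M(G)=\int_{(0,1)\setminus[a,b]}\{1-\beta_G(p')\}\,dp' .$$

The average power studied by APH equals $1-M(G)/(1-w)$.

**Definition 3.** A *fixed design* assigns deterministic numbers of responses $r_1,\dots,r_m$ to the null queries and $r'$ to the test query, with total at most $\nu$. It has *$k$ levels* if $r_1,\dots,r_m$ take at most $k$ distinct values. For $k\in\mathbb N\cup\{\infty\}$, let

$$R_k(\nu,\eta)=\inf\ \sup_{G\in\mathcal G_\eta}M(G),$$

where the infimum is over fixed designs with $k$ levels and over tests valid on $\mathcal G_\eta$.

### 2.2 Budgeted inference under query perturbations

For a fixed interval, the validity constraint of APH forces $\epsilon$ to be at least of order $1/m$. Their bound on average power falls short of one by order $\epsilon+m/\sqrt r$. Optimizing subject to $mr\le\nu$ gives the first row of the table.

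Helm and Priebe (2026) compare allocations between perturbations and replicates empirically in generative surveying. Feng et al. (2026) give matching bounds for detecting nonzero prompt dispersion under a fixed balanced design. Their rate corresponds to the term $\sigma m^{-1/4}$ in Lemma 1 below, and our initial estimator uses the same classical variance correction.

### 2.3 Endpoints of a distribution observed with noise

Schneeweiss (2003) and Hamedović, Benšić and Sabo (2020) study likelihood and moment estimators for a uniform law observed with additive errors. In our problem the user chooses the noise level and pays for it.

Endpoint estimation also arises in infinite-armed bandits (Carpentier and Valko, 2015). Wang et al. (2022) treat Gaussian responses over nonparametric classes. When the density is bounded above and below near the endpoint, they obtain the rate $\nu^{-1/3}$ for equal replication and, up to logarithms, $\nu^{-1/2}$ for sequential sampling. Our lower bound $(\eta/\nu)^{1/3}$ adapts their coupling argument. Within the uniform family that argument gives only $\nu^{-1/2}$, so our other fixed-design bounds need a different proof.

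### 2.4 Designs with several replication counts

The closest work on the number of levels is Liu (2027), who estimates an arbitrary distribution of means in Wasserstein distance. There, order $\log\log\nu$ distinct counts attain the optimal rate $\nu^{-1/3}$, and sequential sampling does not improve it. For our problem with $\eta=0$, the best fixed designs need order $\log\nu$ counts, and a second stage beats all of them.

Braess and Dette (2007) show that maximin regression designs can need more support points as the parameter range widens, and Lemma 5 is in that spirit. Using a first stage to learn an unknown scale goes back to Stein (1945).

## 3 Methodology

We estimate $a$ and $b$, and reject when $\hat p'$ is far from the estimated interval. With $r$ responses per query, the noise in a sample mean is of order at most $\sigma=r^{-1/2}$. When $w$ is at most of order $\sigma$, we use two moments. When $w$ is larger, we correct the moment estimate using the fraction of sample means near each edge.

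**Algorithm 1. EstimateEndpoints$(m,r)$**, for even $m$ and $r\ge2$.

1. Sample three batches of $m$ null queries, with $r$ responses per query. Put $\sigma=r^{-1/2}$.
2. From the sample means of batch 1, compute
$$\hat\mu=\frac1m\sum_{j=1}^m\hat p_j,\qquad \hat V=\frac1m\sum_{j=1}^{m/2}(\hat p_{2j}-\hat p_{2j-1})^2-\frac1m\sum_{j=1}^m\frac{\hat p_j(1-\hat p_j)}{r-1}.$$
Put $\tilde w=(12\hat V_+)^{1/2}$, $\tilde a=\hat\mu-\tilde w/2$ and $\tilde b=\hat\mu+\tilde w/2$.
3. If $\tilde w\le12\sigma$, return $(\hat a,\hat b)=(\tilde a,\tilde b)$.
4. Otherwise put $u=6\sigma/\tilde w$ and $\ell=\lceil mu\rceil$. Let $t$ be the $\ell$-th largest sample mean in batch 2. Let $\hat S$ be the fraction of sample means in batch 3 that are at least $t$.
5. Put $\pi_t(p)=\mathbb P[\mathrm{Bin}(r,p)\ge rt]$, with $\pi_t(p)=0$ for $p<0$, and $\Psi(y)=\int_{\tilde a}^y\pi_t(p)\,dp$. Let $b^\circ$ minimize $|\Psi(y)-\tilde w\hat S|$ over $y\in[t,1]$.
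6. Let $\hat b$ be the point of $[\tilde b-\tilde w,\tilde b+\tilde w]$ nearest to $b^\circ$. Compute $1-\hat a$ in the same way after exchanging the responses 0 and 1. Return $(\hat a,\hat b)$.

To decide which $r$ to use, we take three further null queries, with $\bar r$ responses each, and form

$$W=\bar r^{-1/2}+\max_{j\le3}\hat p_j-\min_{j\le3}\hat p_j. \tag{1}$$

### 3.1 Proposed test under a fixed design

Put

$$\kappa=\min\{k,\lfloor\log\nu\rfloor\},\qquad \Delta_k(\nu,\eta)=\Big(\frac\kappa\nu\Big)^{\frac{3\kappa}{6\kappa+2}}+\Big(\frac\eta\nu\Big)^{1/3}.$$

Below, $C_0$ is a sufficiently large absolute constant.

**Algorithm 2. FixedDesignTest$(\nu,k,\eta,\alpha)$.**

1. Put $n=\nu/64$, $N=n/\kappa$, $L=N^{1/(6\kappa+2)}$ and $s=(\eta^2n)^{2/3}$.
2. For $i=1,\dots,\kappa$, put $r^{(i)}=\lceil\max\{2L^{6i-2},s\}\rceil$.
3. Run Algorithm 1 once for each distinct value $r$ among the $r^{(i)}$. Use $m=2\lceil n/r\rceil$ if $r=r^{(1)}$, and $m=2\lceil N/r\rceil$ otherwise.
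4. Compute $W$ with $\bar r=r^{(\kappa)}$, and compute $\hat p'$ from $\lceil n\rceil$ responses to $q'$.
5. Let $i$ be the smallest index in $\{1,\dots,\kappa\}$ with $W\ge L^{-3i}$, or $i=\kappa$ if there is none. Take $(\hat a,\hat b)$ from the run with $r=r^{(i)}$.
6. With $\epsilon=C_0\Delta_k(\nu,\eta)/\alpha$, accept if $\hat a-\epsilon\le\hat p'\le\hat b+\epsilon$, and reject otherwise.

The design is fixed, because $W$ only selects among estimates already computed.

### 3.2 Proposed test with two stages

**Algorithm 3. TwoStageTest$(\nu,\alpha)$.**

1. Put $n=\nu/64$ and compute $W$ with $\bar r=\lceil n\rceil$.
2. Run Algorithm 1 with $r=\lceil1+W^{-2}\rceil$ and $m=2\lceil n/r\rceil$. Compute $\hat p'$ from $\lceil n\rceil$ responses to $q'$.
3. With $\epsilon=C_0\nu^{-1/2}/\alpha$, accept if $\hat a-\epsilon\le\hat p'\le\hat b+\epsilon$, and reject otherwise.

## 4 Theoretical Results

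All proofs are in the Appendix.

### 4.1 The minimum-distance test

We first bound what tuning can achieve for the statistic of APH. Part (i) covers their OptimalTest procedure whenever that procedure is valid.

**Theorem 1.** *Consider the test that rejects when $T_{m,r}>\epsilon$.*

*(i) Let $G=\mathrm{Unif}[a,b]$ with $[a,b]\subset[1/4,3/4]$. Let $(m,r,\epsilon)$ satisfy $mr\le\nu$, and allow it to be chosen from an independent pilot sample of null queries. If $\beta_G(b)\le\alpha$, then $M(G)\ge c(w/\nu)^{1/3}$.*

*(ii) For some deterministic $(m,r,\epsilon)$ with $(m+1)r\le\nu$, the test is valid on $\mathcal G_{1/2}$ and has $M(G)\le C(\log\nu/\nu)^{1/3}$ throughout that class.*

### 4.2 Control over size and power

The first lemma bounds the error of a single level at every width.

**Lemma 1.** *Under Assumption 1, the output of Algorithm 1 satisfies*

$$\mathbb E|\hat a-a|+\mathbb E|\hat b-b|\le C\left[\sqrt{\frac{w\sigma}{m}}+\frac wm+\min\Big\{\frac{\sigma^2}{w\sqrt m},\frac{\sigma}{m^{1/4}}\Big\}+\eta\sigma\right]. \tag{2}$$

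Nonuniformity contributes only $\eta\sigma$, although it can bias the initial moment estimate by order $\eta w$. The next two lemmas show that three queries find the scale, and that endpoint estimates give a valid test.

**Lemma 2.** *Let $v=w+\bar r^{-1/2}$ and $\rho=\max\{W/v,v/W\}$, with $W$ as in (1). Under Assumption 1, $\mathbb E\rho\le C$.*

**Lemma 3.** *Let $\hat p'$ be the mean of $r'$ responses to $q'$. Suppose that estimates computed from the null queries satisfy*

$$\mathbb E|\hat a-a|+\mathbb E|\hat b-b|+(r')^{-1/2}\le\Delta\quad\text{for all }G\in\mathcal G_\eta .$$

*Then the test that accepts exactly when $\hat a-\Delta/\alpha\le\hat p'\le\hat b+\Delta/\alpha$ is valid on $\mathcal G_\eta$ and has $M(G)\le C\Delta$.*

### 4.3 The limit of fixed designs

Let $P_{r,h}$ be the law of the number of ones in $r$ responses to a null query when $G=\mathrm{Unif}[\frac12-h,\frac12+h]$. Put

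$$H^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2,\qquad \omega(y)=\min\{y^2,y^{-1}\}.$$

**Lemma 4.** *For all $r\ge1$ and $0<\delta\le h\le1/8$,*

$$H^2(P_{r,h},P_{r,h+\delta})\le C\delta^2\,r\,\omega(h\sqrt r).$$

Thus a response carries little information about the width unless $r$ is comparable to $h^{-2}$. It follows that every fixed design serves some width poorly.

**Lemma 5.** *Let $r_1,\dots,r_m$ have sum at most $\nu$ and take at most $k$ values. For $0<\delta<1/8$, put*

$$\Lambda=\log\frac1{8\delta},\qquad F=\min_{\delta\le h\le1/8}\ \sum_j r_j\,\omega(h\sqrt{r_j}).$$

*Then $F\le3\nu/(2\Lambda)$. If $k\le\Lambda$, then also $F\le3(\nu/k)(8\delta)^{2/(3k)}$.*

These lemmas give our main result. Its constants do not depend on $k$ or $\eta$.

**Theorem 2.** *For every $k\in\mathbb N\cup\{\infty\}$ and $\eta\in[0,1/2]$, with $\kappa=\min\{k,\lfloor\log\nu\rfloor\}$,*

$$R_k(\nu,\eta)\asymp\Big(\frac\kappa\nu\Big)^{\frac{3\kappa}{6\kappa+2}}+\Big(\frac\eta\nu\Big)^{1/3}.$$

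*Algorithm 2 attains the upper bound. The lower bound holds even if $p'$ is revealed to the test and $[a,b]$ is known to lie in $[1/4,3/4]$.*

**Corollary 1.** *In the uniform model,*

$$R_1(\nu,0)\asymp\nu^{-3/8},\qquad R_2(\nu,0)\asymp\nu^{-3/7},\qquad R_\infty(\nu,0)\asymp\sqrt{\log\nu/\nu}.$$

*Order $\log\nu$ levels are necessary and sufficient to come within a constant factor of $R_\infty(\nu,0)$.*

### 4.4 Choosing $r$ from the data

**Theorem 3.** *Algorithm 3 uses at most $\nu$ responses, is valid on $\mathcal G_0$, and has $\sup_{G\in\mathcal G_0}M(G)\le C\nu^{-1/2}$. Every sequential test that uses at most $\nu$ responses and is valid on $\mathcal G_0$ has $\sup_{G\in\mathcal G_0}M(G)\ge c\nu^{-1/2}$.*

## 5 Discussion

The room for improving the test of APH depends on how far uniformity can be trusted. For fixed $\eta>0$, their statistic can be tuned to within a factor $O((\log\nu)^{1/3})$ of the best fixed design. For $\eta=0$ it loses a power of $\nu$, even against designs that treat all null queries alike. The one-level rate $\nu^{-3/8}$ persists exactly as long as $\eta=O(\nu^{-1/8})$.

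In the uniform model, the gap between fixed designs and $\nu^{-1/2}$ comes from the unknown width. If $w$ is known up to a constant factor, Lemma 1 with $r\asymp\min\{w^{-2},\nu\}$ gives $\nu^{-1/2}$ with one level. Algorithm 3 obtains that knowledge by spending a constant fraction of the budget on three queries.

These results concern orders of magnitude. We have not optimized the constants or run experiments, and practical use would require calibrating $\epsilon$. Densities that vanish at their endpoints, including many Beta laws, fall outside Assumption 1. We leave their rates open, along with adaptation to an unknown $\eta$.

## Appendix: Proofs of results

Let $B_p$ be the mass function of $\mathrm{Bin}(r,p)$, let $\hat p$ be the corresponding sample mean, and put $\sigma=r^{-1/2}$. We use four standard facts.

- **(F1)** Each one-sided tail of $\hat p-p$ at $y\ge0$ is at most $e^{-2y^2/\sigma^2}$, by Hoeffding's inequality. Also $\mathbb E|\hat p-p|\le\sigma/2$ and $\mathbb E(\hat p-p)^4\le C\sigma^4$.
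- **(F2)** Since $\int_0^1B_p(x)\,dp=1/(r+1)$, the sample mean of a random null query takes each value with probability at most $(1+\eta)/(wr)$.
- **(F3)** $\mathrm{KL}(B_{p+y}\|B_p)\le ry^2/\{p(1-p)\}$. For $p\in[1/4,3/4]$, Pinsker's inequality then gives $\mathrm{TV}(B_{p+y},B_p)\le2|y|\sqrt r$.
- **(F4)** If the mean of a binomial law is an integer, it is also a median (Kaas and Buhrman, 1980).

### Proof of Lemma 1

By symmetry it suffices to treat $\hat b$. Put $v=w+\sigma$.

*The moment estimates.* Let $\mu$ and $V$ be the mean and variance of $G$, and put $w_*=\sqrt{12V}$. Assumption 1 gives $|\mu-(a+b)/2|\le\eta w/4$. Since $V=\min_z\int(p-z)^2g(p)\,dp$, it also gives $(1-\eta)w^2\le w_*^2\le(1+\eta)w^2$. Hence $|w_*-w|\le0.6\eta w$. With $Z=|\hat\mu-\mu|+|\tilde w-w_*|$, we obtain

$$\max\{|\tilde a-a|,\ |\tilde b-b|,\ |\tilde w-w|\}\le Z+0.6\eta w. \tag{3}$$

The estimators $\hat\mu$ and $\hat V$ are unbiased. By (F1), their variances are at most $Cv^2/m$ and $Cv^4/m$. Moreover,

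$$|\tilde w-w_*|\le\min\big\{12|\hat V-V|/w_*,\ (12|\hat V-V|)^{1/2}\big\}.$$

Jensen's and Chebyshev's inequalities therefore give

$$\mathbb EZ\le C\min\Big\{\frac{v^2}{w\sqrt m},\frac v{m^{1/4}}\Big\},\qquad \mathbb P[Z>y]\le\frac{Cv^2}{my^2}\quad\text{for }y\ge v/20. \tag{4}$$

We split $\mathbb E|\hat b-b|$ over three events determined by batch 1.

**Case I: $Z>v/20$.** We always have $|\hat b-b|\le|\tilde b-b|+\tilde w\le2Z+2w$. Integrating the tail bound in (4), this event contributes at most $C(w+\sigma)/m$. The quantity $\sigma/m$ is bounded by the second term of (2) when $w\ge\sigma$, and by the third otherwise.

**Case II: $Z\le v/20$ and $\tilde w\le12\sigma$.** By (3), this event is empty unless $w\le19\sigma$. Here $\hat b=\tilde b$. By (3) and (4), the contribution is at most a constant times the last two terms of (2).

**Case III: $Z\le v/20$ and $\tilde w>12\sigma$.** By (3), this event is empty unless $w\ge\sigma$. Then $Z\le w/10$, so all three errors in (3) are at most $0.4w$. Hence $b\in[\tilde b-\tilde w,\tilde b+\tilde w]$, which gives $|\hat b-b|\le|b^\circ-b|$. Also

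$$4\sigma/w\le u\le10\sigma/w,\qquad \ell\le m/2,$$

where the last inequality holds because $u<1/2$ and $m$ is even. Condition on batch 1.

*The threshold rarely exceeds $b$.* For $y\ge0$, let $\tau(y)$ be the probability that a null sample mean exceeds $b+y$. By (F1),

$$\tau(y)\le\frac2w\int_0^\infty e^{-2(y+z)^2/\sigma^2}dz\le\frac{2\sigma}we^{-2y^2/\sigma^2}\le\frac u2 .$$

The event $t>b+y$ requires at least $mu$ such sample means in batch 2. By Chebyshev's inequality, its probability is at most

$$\frac{4\tau(y)}{mu^2}\le\frac{w}{2m\sigma}e^{-2y^2/\sigma^2}.$$

Integrating over $y$ gives

$$\mathbb E(t-b)_+\le w/m. \tag{5}$$

*The threshold is not far below $b$.* Take $2\ell$ disjoint blocks of batch 2, each of size $m_0=\lfloor m/(2\ell)\rfloor\ge m/(4\ell)$. Let $Y_i$ be the largest sample mean in block $i$. At least $\ell$ blocks have $Y_i\le t$, so

$$(b-t)_+\le\frac1\ell\sum_{i=1}^{2\ell}(b-Y_i)_+ .$$

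The largest Bernoulli parameter in a block is below $b-y$ with probability at most $e^{-m_0y/(2w)}$. Considering the sample mean of that query gives $\mathbb E(b-Y_i)_+\le2w/m_0+\sigma/2$. Finally, $w/m_0\le4wu+4w/m$. Thus $D=\sigma+(b-t)_+$ satisfies

$$\mathbb ED\le C(\sigma+w/m). \tag{6}$$

*Inverting $\Psi$.* Condition on batch 2 as well. The function $\Psi$ is nondecreasing. Since $rt$ is an integer, (F4) shows that its slope on $[t,1]$ is at least $1/2$. The map

$$z\mapsto\arg\min_{y\in[t,1]}|\Psi(y)-z|$$

is therefore 2-Lipschitz, and it sends $\Psi(b)$ to $\max\{b,t\}$. Hence

$$|b^\circ-b|\le(t-b)_++2|\Psi(b)-\tilde w\hat S|. \tag{7}$$

Put $I=\int_a^b\pi_t$ and $S=\int_a^b\pi_tg$, so that $m\hat S\sim\mathrm{Bin}(m,S)$. By (F1), $I\le D$. Consequently $|I-wS|\le\eta D$ and $S\le2D/w$.

We also have $\pi_t(p)\le5D/w$ for $p\le a+0.4w$. This is trivial if $D\ge w/2$. Otherwise $t-p\ge w/10$, and Markov's inequality with (F1) gives $\pi_t(p)\le5\sigma/w$. Applying this bound between $\tilde a$ and $a$ yields

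$$|\Psi(b)-\tilde w\hat S|\le\frac{5D}w|\tilde a-a|+\eta D+w|\hat S-S|+|\tilde w-w|\,\hat S .$$

By (3), the mean of the right side over batch 3 is at most

$$CD(Z/w+\eta)+\sqrt{2wD/m}.$$

Insert this in (7) and average over batch 2, using (5), (6) and Jensen's inequality. Then average over batch 1, where (4) gives $\mathbb EZ\le Cw/\sqrt m$ because $w\ge\sigma$. Case III contributes at most $C(\sqrt{w\sigma/m}+w/m+\eta\sigma)$. ∎

### Proof of Lemma 2

Put $\sigma=\bar r^{-1/2}$. By (F1), $\mathbb EW\le w+3\sigma\le3v$. If $w\le\sigma$, then $v/W\le2$, and we are done.

Otherwise $v\le2w$. The event $W\le yv$ is empty unless $yv\ge\sigma\ge1/\bar r$. On this event, both $\hat p_2$ and $\hat p_3$ lie within $yv$ of $\hat p_1$, a range that contains at most $3\bar ryv$ possible values. By (F2) and independence, $\mathbb P[W\le yv]\le(12y)^2$. Therefore

$$\mathbb E[v/W]\le1+\int_1^\infty144z^{-2}\,dz=145. \qquad ∎$$

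### Proof of Lemma 3

Put $Y=|\hat a-a|+|\hat b-b|$ and $\epsilon=\Delta/\alpha$. Under $H_0$, rejection implies $Y+|\hat p'-p'|>\epsilon$. By Markov's inequality, this has probability at most $\alpha$.

If $p'$ is at distance $y>0$ from $[a,b]$, acceptance implies $y\le\epsilon+Y+|\hat p'-p'|$. One of these three terms is then at least $y/3$. Hence

$$M(G)\le2\int_0^\infty\Big(\mathbf 1\{y\le3\epsilon\}+\mathbb P[Y\ge y/3]+2e^{-2r'y^2/9}\Big)dy\le C\big(\epsilon+\mathbb EY+(r')^{-1/2}\big). \tag{8}$$

The right side is at most $C\Delta$. ∎

### Proof of Lemma 4

Write $P_h=P_{r,h}$ and $A_z=(B_{1/2+z}+B_{1/2-z})/2$. Then $P_h=h^{-1}\int_0^hA_z\,dz$, so the Fisher information for $h$ is

$$J(h)=\sum_x\frac{(\partial_hP_h)^2}{P_h}=\frac1{h^2}\sum_x\frac{(A_h-P_h)^2}{P_h}.$$

We show that $J(h)\le Cr\,\omega(h\sqrt r)$ for $0<h\le1/4$.

**Case I: $h\le\sigma$.** For $0\le z\le h$, the arithmetic–geometric mean inequality gives

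$$A_z\ge(1-4z^2)^{r/2}B_{1/2}\ge e^{-4}B_{1/2}.$$

Hence $P_h\ge e^{-4}B_{1/2}$. The identity $\sum_xB_{1/2+z}B_{1/2+z'}/B_{1/2}=(1+4zz')^r$ gives

$$\sum_x\frac{(A_z-B_{1/2})^2}{B_{1/2}}=\frac{(1+4z^2)^r+(1-4z^2)^r}2-1\le\cosh(4rz^2)-1\le Cr^2h^4 .$$

By convexity, the same bound holds with $P_h$ in place of $A_z$. The triangle inequality now gives $J(h)\le Cr^2h^2$.

**Case II: $h>\sigma$.** Put $b=1/2+h$. Since $P_h\ge(2h)^{-1}\int_{b-\sigma}^bB_p\,dp$, Jensen's inequality gives

$$\sum_x\frac{B_b^2}{P_h}\le\frac{2h}{\sigma^2}\int_{b-\sigma}^b\sum_x\frac{B_b^2}{B_p}\,dp=\frac{2h}{\sigma^2}\int_{b-\sigma}^b\Big(1+\frac{(b-p)^2}{p(1-p)}\Big)^rdp\le\frac{2e^{16/3}h}\sigma .$$

By convexity and symmetry, $\sum_xA_h^2/P_h\le\sum_xB_b^2/P_h$. Thus $J(h)\le C\sqrt r/h$.

Finally, the Cauchy–Schwarz inequality gives

$$H^2(P_h,P_{h+\delta})\le\frac\delta4\int_h^{h+\delta}J(z)\,dz .$$

The lemma follows because $\omega(z\sqrt r)\le4\omega(h\sqrt r)$ for $h\le z\le2h$. ∎

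### Proof of Lemma 5

Give $[\delta,1/8]$ the measure $dh/h$, which has total mass $\Lambda$. Since $\int_0^\infty\omega(y)\,dy/y=3/2$, averaging over $h$ proves the first bound.

For the second, put $d=(\Lambda/k-1)/3\ge0$. For each distinct count $r$, delete those $h$ for which $e^{-d}\le h\sqrt r\le e^{2d}$. Each deletion removes mass at most $3d$, so the remaining set has mass at least $k$. On that set, each function $\omega(h\sqrt{r_j})$ has integral at most

$$\int_0^{e^{-d}}y\,dy+\int_{e^{2d}}^\infty y^{-2}\,dy=\tfrac32e^{-2d}=\tfrac32e^{2/3}(8\delta)^{2/(3k)}.$$

Averaging over the remaining set proves the claim, since $\frac32e^{2/3}<3$. ∎

### Proof of Theorem 1

(i) Condition on the pilot, which fixes $(m,r,\epsilon)$. We compare $p'=b$ with $p'=b+y$, for $0<y\le1/8$. By (F3), the two rejection probabilities differ by at most $2y\sqrt r$.

For a second bound, use the same null sample in both experiments. Couple the two counts for $q'$ so that $X'_0\le X'_1$. The test accepts when some null count lies in the integer window $\{x:|x-X'|\le r\epsilon\}$. The two windows differ in at most $2(X'_1-X'_0)$ points, and $\mathbb E(X'_1-X'_0)=ry$. By (F2) and a union bound, the decisions differ with probability at most $2my/w$.

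Now $\min\{\sqrt r,m/w\}\le(mr/w)^{1/3}\le(\nu/w)^{1/3}$. Averaging over the pilot gives

$$\beta_G(b+y)\le\alpha+2y(\nu/w)^{1/3}.$$

Integrating $1-\beta_G(b+y)$ over $0<y\le(1-\alpha)(w/\nu)^{1/3}/8$ proves (i).

(ii) Take

$$m=\lceil(\nu/\log\nu)^{1/3}\rceil,\qquad r=\lfloor\nu/(m+1)\rfloor,\qquad \epsilon=(2/m+\sigma)/\alpha .$$

Under $H_0$, we have $\mathbb P[|p_j-p'|\le y]\ge y/(2w)$ for $0\le y\le w$. Hence $\mathbb E\min_j|p_j-p'|\le2/m$ and $\mathbb ET_{m,r}\le2/m+\sigma$. Markov's inequality gives validity.

The argument for (8) applies with $r'=r$ and $Y=\max_j|\hat p_j-p_j|$. By (F1), $\mathbb EY\le C\sigma\sqrt{\log(2m)}$. Substituting $m$ and $r$ proves (ii). ∎

### Proof of Theorem 2

**Upper bound.** Algorithm 2 has at most $\kappa\le k$ levels. Since $r^{(1)}\le3n$, the run at that level costs at most $6(n+r^{(1)})\le24n$. Every other run has $r\le3N$ and costs at most $24N$. Step 4 costs at most $11n$. The total is at most $59n\le\nu$.

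Put $\delta_0=L^{-3\kappa}=L/\sqrt N$ and $\delta_1=(\eta/n)^{1/3}$, so that $\delta_0+\delta_1\asymp\Delta_k(\nu,\eta)$. Condition on $W$, which is independent of the runs, and let $\rho$ be as in Lemma 2. The selection rule and the bound $W\le2$ show that the selected run satisfies

$$\sigma\le L^{1-3i},\qquad m\ge N/r,\qquad w\le\rho W\le2\rho L^{3-3i}.$$

We bound the four terms of (2).

*First and second terms.* If $s\le2L^{6i-2}$, then $r\le3L^{6i-2}$, and

$$\frac{w\sigma}m\le\frac{w\sqrt r}N\le4\rho\delta_0^2,\qquad \frac wm\le\frac{6\rho L^{3i+1}}N\le6\rho\delta_0 .$$

Otherwise $r=r^{(1)}=\lceil s\rceil\le2s$ and $m\ge n/r$. Since $w\le1$,

$$\frac{w\sigma}m\le\frac{\sqrt{2s}}n\le2\delta_1^2,\qquad \frac wm\le\frac{2s}n\le2\delta_1 .$$

*Third term.* This term is at most

$$\min\Big\{\frac\sigma{w\sqrt N},\frac{\sqrt\sigma}{N^{1/4}}\Big\}\le\delta_0\min\Big\{\frac{L^{-3i}}w,\ L^{3(\kappa-i)/2}\Big\}.$$

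If $i=\kappa$, the last minimum is at most 1. If $i<\kappa$, then

$$L^{-3i}\le W\le\rho\,(w+L^{1-3\kappa}),$$

so either $L^{-3i}/w\le2\rho$ or $L^{3(\kappa-i)-1}\le2\rho$. Since $3(\kappa-i)/2\le3(\kappa-i)-1$, the minimum is at most $2\rho$ in both cases.

*Fourth term.* The inequality $r\ge s$ gives $\eta\sigma\le\delta_1$.

By Lemma 1, the conditional expected error is at most $C\rho(\delta_0+\delta_1)$. Lemma 2 bounds its mean by $C\Delta_k(\nu,\eta)$, with an absolute constant. Since $n^{-1/2}\le\delta_0$, Lemma 3 applies with $\Delta=C_0\Delta_k(\nu,\eta)$. This proves the upper bound.

**Reduction for the lower bound.** Fix a design and a valid test. Suppose that $G_0,G_1\in\mathcal G_\eta$ have nested supports with right endpoints $b$ and $b+\delta$. Suppose also that the two laws of the null responses are within total variation $(1-\alpha)/2$.

Every $p'\in(b,b+\delta]$ is null under $G_1$, so $\beta_{G_1}(p')\le\alpha$. For this same $p'$, the responses to $q'$ have the same law under $G_0$ and $G_1$. Therefore $\beta_{G_0}(p')\le(1+\alpha)/2$, even if $p'$ is revealed. It follows that

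$$M(G_0)\ge(1-\alpha)\delta/2. \tag{9}$$

We construct such a pair for each term of the rate.

**The first term.** Put $\delta_*=(\kappa/\nu)^{3\kappa/(6\kappa+2)}$ and $\delta=c_0\delta_*$, where $0<c_0\le1/8$. In Lemma 5,

$$\Lambda\ge\tfrac38\log(\nu/\log\nu)\ge\tfrac14\log\nu .$$

If $k\le\frac14\log\nu$, then $\kappa=k\le\Lambda$, and the second bound of that lemma gives

$$\delta^2F\le3c_0^2\,(\nu/k)\,\delta_*^{2+2/(3k)}=3c_0^2 .$$

Otherwise $\kappa\ge\frac14\log\nu$, and

$$\delta_*^2=\frac\kappa\nu\Big(\frac\nu\kappa\Big)^{1/(3\kappa+1)}\le\frac{4\log\nu}\nu .$$

The first bound of Lemma 5 then gives $\delta^2F\le24c_0^2$.

Let $h$ attain the minimum that defines $F$. Let $G_0$ and $G_1$ be uniform and centered at $1/2$, with half-widths $h$ and $h+\delta$. Total variation is at most $H$, and $H^2$ is subadditive over independent queries. By Lemma 4, the squared total variation between the null samples is at most $C\delta^2F\le Cc_0^2$. For small enough $c_0$, (9) gives $R_k(\nu,\eta)\ge c\delta_*$.

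**The second term.** If $\eta^2\nu<1$, then $(\eta/\nu)^{1/3}\le\nu^{-1/2}\le\delta_*$, and there is nothing to prove. Otherwise put

$$\lambda=c_1(\eta^2\nu)^{-1/3},\qquad \delta=\eta\lambda/4,\qquad 0<c_1\le1/4 .$$

Let $G_0=\mathrm{Unif}[1/4,1/2]$, and let $G_1$ be its image under

$$\phi(p)=p+\frac\eta4\Big(p-\frac12+\lambda\Big)_+ .$$

The support of $G_1$ is $[1/4,1/2+\delta]$. Its density, multiplied by the width of this support, lies between $(1+\eta/4)^{-1}$ and $1+\eta/4$. Hence $G_1\in\mathcal G_\eta$.

The map $\phi$ moves mass $4\lambda$ by at most $\delta$. By joint convexity of KL divergence and (F3), the divergence between the null samples is at most

$$\sum_j\frac{16}3\,r_j\cdot4\lambda\delta^2\le2c_1^3 .$$

For small enough $c_1$, Pinsker's inequality and (9) give $R_k(\nu,\eta)\ge c(\eta/\nu)^{1/3}$. All four laws used above are supported in $[1/4,3/4]$. ∎

### Proof of Theorem 3

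Since $\lceil n\rceil^{-1/2}\le W\le2$, the second stage has $2\le r\le4n$ and $W/3\le\sigma\le W$. The total cost is at most $6(n+r)+4\lceil n\rceil\le\nu$.

Condition on $W$. We have $m\ge n\sigma^2$ and $w\le\rho W$, so

$$\frac{w\sigma}m\le\frac{3\rho}n,\qquad \frac wm\le\frac{9\rho}{nW}\le\frac{C\rho}{\sqrt n}.$$

Since $W\le2\rho\max\{w,n^{-1/2}\}$, the third term of (2) is at most

$$\min\Big\{\frac W{w\sqrt n},\frac{\sqrt W}{n^{1/4}}\Big\}\le\frac{2\rho}{\sqrt n}.$$

The fourth term vanishes because $\eta=0$. Lemmas 1, 2 and 3 now give validity and the upper bound.

For the lower bound, fix $G=\mathrm{Unif}[1/4,1/2]$. Any sequential test can be simulated from $\nu$ responses to $q'$ and independent randomness whose law does not involve $p'$. By (F3),

$$\beta_G(1/2+y)\le\alpha+2y\sqrt\nu .$$

Integrating $1-\beta_G(1/2+y)$ over $0<y\le(1-\alpha)/(4\sqrt\nu)$ gives $M(G)\ge c\nu^{-1/2}$. ∎

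### Proof of Corollary 1

The three rates, and the sufficiency of $\lfloor\log\nu\rfloor$ levels, follow by substitution in Theorem 2. For necessity, let $k=\theta\log\nu\ge1$ with $\theta\le1$. Then

$$\frac{R_k(\nu,0)^2}{R_\infty(\nu,0)^2}\asymp\theta\Big(\frac\nu k\Big)^{1/(3k+1)}\ge\theta\,e^{1/(8\theta)} .$$

The right side diverges as $\theta\to0$, so a bounded ratio requires $\theta$ to be bounded away from zero. ∎
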